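\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gb}{\boldsymbol g}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Short Proof of the Convergence Rate of Generalized Nash Equilibrium Learning in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the rate at which the payoff-based procedure of Tatarenko and Kamgarpour learns the variational generalized Nash equilibrium of a strongly monotone game with shared linear constraints. We give a short proof of their rate, for one- and two-point feedback, by comparing the iterates with the unregularized primal-dual flow. The proof requires the regularization to decay more slowly than the noise level. This condition is used in the original argument but is missing from the original statement, and we show that the statement is false without it.
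\end{abstract}

\noindent\textit{Key words:} Multi-agent systems, Learning in games, Stochastic approximation.

\section{Introduction}

In a generalized Nash equilibrium (GNE) problem, players interact through their constraints as well as their costs. Learning is called payoff-based when the players see only the values of these functions at the actions they play. This paper concerns the speed of such learning when the game is strongly monotone and the shared constraints are linear.

Tatarenko and Kamgarpour \cite{TK}, extending their work \cite{TK0} on games without local constraints, proposed a primal-dual procedure with a vanishing Tikhonov term in the dual update. Their main theorem \cite[Theorem 1]{TK} bounds the mean-square error of the last primal iterate. With tuned parameters it gives $O(t^{-1/4+\delta})$ for one-point and $O(t^{-1/2+\delta})$ for two-point feedback. Their proof, the only one we know of, follows the path of regularized solutions. It uses three lemmas on the regularized problem, five on the estimation errors, a theorem on almost sure boundedness, and Chung's lemma twice.

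Two points in that proof need attention. First, its Step~1 uses the convergence of a series, which the stated hypotheses do not imply. Second, its Step~3 separates the primal error from the dual error by the rule $O(t^{-\alpha})-O((t+1)^{-\alpha})=O(t^{-\alpha-1})$. An upper bound on a sequence does not control its increments in this way, and without this step the tuned parameters give an exponent of at most $\delta$. The primal error therefore needs a different argument.

We compare the iterates with the noise-free, unregularized flow, restarted on windows that shrink geometrically towards the current time. The ingredients have precedents. Shamir and Zhang \cite{SZ} reach the last iterate of stochastic gradient descent through shrinking final windows. Noise-free comparison trajectories give last-iterate bounds on residuals in \cite{ZLS} and, with restarts, in \cite{TCS}. To bound the distance to the equilibrium, we prove a version of Brezis' smoothing estimate for subgradient flows \cite{Br71} for the primal-dual flow of a game without a potential. For linear angle-bounded operators, smoothing without a potential goes back to \cite{BH}.

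Our results are the following.
\begin{itemize}
\item We prove the rate of \cite[Theorem 1]{TK}, with the same algorithm and exponent, from two lemmas and a geometric sum. Regularized solutions, almost sure boundedness and Chung's lemma are not needed.
\item We add one inequality between the exponents of the parameters. It is weaker than the summability used in \cite{TK} and holds for both tuned parameter choices there.
\item We show that without this inequality the iterates need not converge, so the statement as printed cannot be proved. For two-point feedback our range of exponents is exact. For one-point feedback an intermediate range remains undecided (Remark~\ref{rem:range}).
\end{itemize}

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\Proj_\Omega$ for the projection onto $\Omega$, and $\|X\|_2=(\E\|X\|^2)^{1/2}$ for a random vector $X$. The letter $C$ denotes deterministic constants that do not depend on time and may change from line to line. The relation $x\lesssim y$ means $x\le Cy$.

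\section{Game Settings}

Player $i\in\{1,\dots,N\}$ has an action set $A^i\subset\R^{d_i}$ and a cost $J^i:\R^D\to\R$, where $D=\sum_i d_i$. Joint actions lie in $A=A^1\times\dots\times A^N$ and are subject to the shared constraint
\[
\mathcal C=\{a\in\R^D:\ \gb(a)=Ka-l\le0\},\qquad K\in\R^{n\times D},\ l\in\R^n.
\]
The pseudo-gradient is $M=[\nabla_{a^1}J^1,\dots,\nabla_{a^N}J^N]$. A \emph{variational GNE} (v-GNE) is a point $a^*\in A\cap\mathcal C$ with $\ip{M(a^*)}{a-a^*}\ge0$ for all $a\in A\cap\mathcal C$.

\begin{assumption}\label{as:1}
Each $J^i$ is continuously differentiable, convex in $a^i$, and $O(\|a\|^2)$ at infinity.
\end{assumption}
\begin{assumption}
The mapping $M$ is Lipschitz continuous and $\nu$-strongly monotone on $\R^D$, with $\nu>0$.
\end{assumption}
\begin{assumption}\label{as:3}
Each $A^i$ is compact and convex with the origin in its interior, and $\mathcal C$ meets the interior of $A$.
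\end{assumption}

\begin{remark}
These are the conditions used in \cite{TK}, with the implicit ones written out. Lipschitz continuity appears in Remark~4 there. The position of the origin keeps the shrunk set $(1-\rho)A$ away from the boundary of $A$, as Lemma~9 there requires. The last condition is the relaxed Slater condition invoked in Appendix~A there to obtain a multiplier. It is not automatic: no multiplier exists if $A$ is the unit disc, $\mathcal C=\{a_2\le-1\}$ and $M(a)=a-(1,0)$. When $r\ge e$ in Theorem~\ref{th:main}, we use only the existence of a multiplier.
\end{remark}

\subsection{Formulation with a dual player}

Let $Z=A\times\R^n_+$. For $z=[a,\lambda]$ put $z^{pr}=a$ and
\[
U^i(a,\lambda)=J^i(a)+\ip{\lambda}{\gb(a)},\qquad W(z)=[M(a)+K^\top\lambda,\ -\gb(a)].
\]
Let $L$ be a Lipschitz constant of $W$, and hence of $M$. Since the terms containing $K$ cancel,
\begin{equation}\label{eq:mon}
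\ip{W(z)-W(p)}{z-p}\ge\nu\|(z-p)^{pr}\|^2 .
\end{equation}

By strong monotonicity there is a unique v-GNE $a^*$. It minimizes $\ip{M(a^*)}{\cdot}$ over $A\cap\mathcal C$. A convex program with finite value has a Lagrange multiplier if its constraints are affine and hold at an interior point of its domain \cite[Theorem 28.2]{Rock}. Hence some $z^*=[a^*,\lambda^*]\in Z$ satisfies
\begin{equation}\label{eq:VI}
\ip{W(z^*)}{z-z^*}\ge0\quad\text{for all }z\in Z.
\end{equation}

To allow for equality constraints, let $\mathcal L=\{\lambda\in\R^n_+:\ip{\lambda}{\gb(\cdot)}\equiv0\}$. This cone is $\{0\}$ if the constraints can be satisfied strictly. Adding an element of $\mathcal L$ to the dual variable changes neither $U^i$ nor $W$, and it preserves \eqref{eq:VI}.

\subsection{Properties of the primal-dual flow}

Let $\mathrm N_Z$ be the normal cone of $Z$, and define the \emph{residual}
\[
\omega(z)=\min\{\|w\|:\ w\in W(z)+\mathrm N_Z(z)\}\le\|W(z)\|,\qquad z\in Z.
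\]
It vanishes at solutions of \eqref{eq:VI}. For $z,p\in Z$, the definition of the normal cone and \eqref{eq:mon} give
\begin{equation}\label{eq:res}
\ip{W(z)}{z-p}\le\omega(z)\|z-p\|,\qquad
\nu\|(z-p)^{pr}\|^2\le(\omega(z)+\omega(p))\|z-p\|.
\end{equation}

The operator $W+\mathrm N_Z$ is maximal monotone, so the standard existence theorem \cite[Theorem 3.1]{Br73} applies. It states that for each $z\in Z$ there is a unique Lipschitz curve $y(\theta)=\Phi_\theta z$ in $Z$, $\theta\ge0$, with
\[
y(0)=z,\qquad -\dot y\in W(y)+\mathrm N_Z(y)\quad\text{a.e.}
\]
Moreover, $\|\dot y\|=\omega(y)$ a.e., $\omega(y(\theta))$ is nonincreasing, and each $\Phi_\theta$ is nonexpansive.

\begin{lemma}\label{lem:flow}
There is $C_0\ge1$, depending only on $\nu$ and $L$, such that for all $z,p\in Z$ and $\tau>0$,
\[
\omega(\Phi_\tau z)\le \frac{C_0d}{\tau},\qquad \|(\Phi_\tau z-p)^{pr}\|\le\frac{C_0d}{\sqrt\tau},
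\qquad\text{where } d=\|z-p\|+\tau\omega(p).
\]
\end{lemma}

\begin{proof}
Write $y(\theta)=[x(\theta),\lambda(\theta)]=\Phi_\theta z$. For $\theta\le\tau$ we have $\|y(\theta)-p\|\le\|z-p\|+\|\Phi_\theta p-p\|\le d$. By \eqref{eq:res}, the second claim thus follows from the first. It remains to show that the finite number $Q=\sup_{\theta\le\tau}\theta\,\omega(y(\theta))$ satisfies $Q\lesssim d$.

Fix $0<\theta\le\tau/2$. Let $y_0=[x_0,\lambda_0]=y(\theta)$, $y_1=[x_1,\lambda_1]=y(2\theta)$ and $w=\omega(y_0)\le Q/\theta$. With all integrals taken over $[\theta,2\theta]$, put $X=\int\|\dot x\|^2$ and $Y=\int\|\dot\lambda\|^2$.

Applying \eqref{eq:mon} to $y$ and its shift $y(\cdot+\alpha)$ gives
$2\nu\int\|x(\cdot+\alpha)-x\|^2\le\|y(\theta+\alpha)-y_0\|^2\le\alpha^2w^2$.
Dividing by $\alpha^2$ and letting $\alpha\downarrow0$, we get
\begin{equation}\label{eq:X}
2\nu X\le w^2 .
\end{equation}
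Wherever a curve in a convex set is differentiable, its velocity is orthogonal to the normal cone. Hence $\|\dot x\|^2=-\ip{M(x)+K^\top\lambda}{\dot x}$ and $\|\dot\lambda\|^2=\ip{\gb(x)}{\dot\lambda}$ a.e. We integrate the sum and the difference of these identities. With $\bar y=[x_0,\lambda_1]\in Z$, this gives
\begin{align}
Y+X&=\ip{W(y_0)}{y_0-y_1}-\int\ip{W(y)-W(y_0)}{\dot y}\ \lesssim\ (1+\theta)wd,\label{eq:sum}\\
Y-X&=\ip{\lambda_1}{\gb(x_1)}-\ip{\lambda_0}{\gb(x_0)}+\int\ip{M(x)}{\dot x}\notag\\
&=\ip{W(y_0)}{y_0-\bar y}+\ip{W(y_1)}{y_1-\bar y}+\int\ip{M(x)-M(x_1)}{\dot x}\notag\\
&\lesssim wd+w\sqrt{\theta wd}.\label{eq:diff}
\end{align}
Here we used \eqref{eq:res} for the boundary terms. For the last integral we used $\nu\|x-x_1\|^2\le4wd$ from \eqref{eq:res}, together with $\int\|\dot x\|\le\sqrt{\theta X}$ and \eqref{eq:X}.

Since the speed is nonincreasing, $\theta\,\omega(y_1)^2\le X+Y$. If $\theta\le8/\nu$, we bound $X+Y$ by \eqref{eq:sum}. Otherwise we write it as $2X+(Y-X)$ and use \eqref{eq:X} and \eqref{eq:diff}. In both cases
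\[
\theta^2\omega(y(2\theta))^2\le Q^2/8+C\big(Qd+Q\sqrt{Qd}\big).
\]
The supremum of the left side over $\theta$ is $Q^2/4$. Therefore $Q\lesssim d$.
\end{proof}

\section{Payoff-based Learning Algorithm}

\subsection{Algorithm iterates}

We recall the procedure of \cite{TK}, where $c\in\{1,2\}$ is the number of queries per round. Its state is $z(t)=[\mu(t),\lambda(t)]$, started from any fixed $z(1)\in\R^D\times\R^n_+$. In round $t$ the players draw a fresh standard Gaussian vector $u=[u^1,\dots,u^N]\in\R^D$ and set
\[
\hat\mu(t)=\Proj_{(1-\rho_t)A}\,\mu(t),\qquad \xi(t)=\hat\mu(t)+\sigma_tu,\qquad a(t)=\Proj_A\,\xi(t).
\]
They play $a(t)$, and player $i$ forms the estimate
\[
m^i(t)=\big(U^i(a(t),\lambda(t))-(c-1)\,U^i(\hat\mu(t),\lambda(t))\big)\,u^i/\sigma_t .
\]
The update is
\begin{equation}\label{eq:alg}
z(t+1)=\Proj_Z[z(t)-\gamma_tF(t)],\qquad F(t)=[m(t),\ -\gb(a(t))+\eps_t\lambda(t)].
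\end{equation}
The parameters, with all constants and exponents positive, are
\begin{equation}\label{eq:par}
\gamma_t=\frac G{t^{g}},\quad\eps_t=\frac E{t^{e}},\quad\sigma_t=\frac S{t^{s}},\quad\rho_t=\frac R{t^{r}},\qquad s>r,\quad g+e<1 .
\end{equation}

\subsection{Properties of the gradient estimators}

Let $\E_t$ denote expectation given the rounds before $t$. We measure bias and noise by
\[
\beta_t=\eps_t+\rho_t,\qquad \eta_t=t^{-q},\qquad
q=\begin{cases}g-2s,&c=1,\\ g,&c=2.\end{cases}
\]
Note that $\gamma_t\lesssim\eta_t$. Put $b_t=\E_tF(t)-W(z(t))$ and $\Lambda_t=1+\dist(\lambda(t),\mathcal L)$. The next lemma is the usual Gaussian smoothing computation (cf.\ \cite{NS,TK}).

\begin{lemma}\label{lem:est}
For all large $t$,
\[
\eps_t\|\lambda(t)\|\lesssim1,\qquad
\gamma_t\E_t\|F(t)\|^2\lesssim\eta_t\Lambda_t^2,\qquad
\|b_t-[0,\eps_t\lambda(t)]\|\lesssim\rho_t .
\]
\end{lemma}

\begin{proof}
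Once $\gamma_t\eps_t\le1$, we have $\|\lambda(t+1)\|\le(1-\gamma_t\eps_t)\|\lambda(t)\|+\gamma_t\max_A\|\gb\|$. Since $\eps_t$ decreases, the first bound follows by induction. We now omit $t$.

For $\rho\le1$ we have $\hat\mu\in A$, $\|\hat\mu-\mu\|\le\rho\|\mu\|$ and $\|a-\hat\mu\|\le\sigma\|u\|$. On $A$, the function $U^i(\cdot,\lambda)$ and its gradient are $O(\Lambda)$. Thus $\|m\|\lesssim\Lambda\|u\|/\sigma$ if $c=1$, and $\|m\|\lesssim\Lambda\|u\|^2$ if $c=2$. The dual part of $F$ is bounded, so the second bound holds. The dual part of the third bound follows from $\E_t\|a-\mu\|\lesssim\rho$.

For the primal part, let $\tilde m$ be $m$ with $\xi$ in place of $a$. Gaussian integration by parts gives $\E_t\tilde m=\E_tM(\xi)+K^\top\lambda$, which is within $O(\rho)$ of $M(\mu)+K^\top\lambda$. The set $A$ contains a ball of some radius $\kappa>0$ about $0$, and hence the ball of radius $\kappa\rho$ about $\hat\mu$. So $m\ne\tilde m$ forces $\|u\|>\kappa\rho/\sigma$. As $s>r$, the probability of this event decays faster than any power of $t$. By quadratic growth, $\E_t\|m-\tilde m\|^2\lesssim(\eps\sigma)^{-2}$. The Cauchy--Schwarz inequality now gives $\E_t\|m-\tilde m\|\lesssim\rho$.
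\end{proof}

\section{Convergence Rate of the Algorithm}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let the parameters satisfy \eqref{eq:par} and $q>e$, and put $h=\min\{2-g-e,\ g+r,\ g+q\}$. Then, for $c=1,2$,
\[
\E\|\mu(t)-a^*\|^2=O\big(t^{-\min\{e,\,h-g\}}\big).
\]
\end{theorem}

\begin{proof}
Since $2-2g-e>e$ and $q>e$, the exponent equals $\min\{e,r\}$. So we must show that $\|\mu(t)-a^*\|_2\lesssim\sqrt{\beta_t}$. We bound the dual iterates, compare the algorithm with the flow on one window, and then join the windows. All times below are large.

Let $p\in Z$ be determined by the rounds before $t$. Nonexpansiveness of the projection in \eqref{eq:alg} and Lemma~\ref{lem:est} give
\begin{equation}\label{eq:step}
\E_t\|z(t+1)-p\|^2\le\|z(t)-p\|^2-2\gamma_t\ip{W(z(t))+b_t}{z(t)-p}+C\gamma_t\eta_t\Lambda_t^2 .
\end{equation}

\medskip\noindent\textbf{Step 1. Second moments.} We claim that
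\begin{equation}\label{eq:mom}
\|b_t\|_2\lesssim\beta_t,\qquad\|\Lambda_t\|_2\lesssim1 .
\end{equation}
For $z=[a,\lambda]\in Z$ we have $\ip{W(z)}{z-z^*}\ge0$ by \eqref{eq:mon} and \eqref{eq:VI}. Since $A$ is bounded, also $2\ip{\lambda}{\lambda-\lambda^*}\ge\|z-z^*\|^2-C$. Taking $p=z^*$ in \eqref{eq:step}, we find that $v_t=\E\|z(t)-z^*\|^2$ satisfies
\begin{align*}
v_{t+1}&\le(1-\gamma_t\eps_t)v_t+C\gamma_t\big(\eps_t+\rho_t\sqrt{v_t}+\eta_t(1+v_t)\big)\\
&\le(1-\tfrac12\gamma_t\eps_t)v_t+C\gamma_t\eps_t(\beta_t/\eps_t)^2 .
\end{align*}
The second line uses Young's inequality and $\eta_t=o(\eps_t)$. Thus $v_{t+1}\le\max\{v_t,2C(\beta_t/\eps_t)^2\}$. The ratio $\beta_t/\eps_t\ge1$ is bounded or increasing, so $v_t\lesssim(\beta_t/\eps_t)^2$. With Lemma~\ref{lem:est}, this proves the first bound in \eqref{eq:mom}. It also proves the second when $r\ge e$. Appendix~\ref{app} proves the second bound when $r<e$.

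\medskip\noindent\textbf{Step 2. One window.} Fix $t$ and write $\beta=\beta_t$, $\eta=\eta_t$. We claim that for $t/2\le k<k'\le t$ and $\tau=\gamma_k+\dots+\gamma_{k'-1}$,
\begin{equation}\label{eq:track}
\|z(k')-\Phi_\tau z(k)\|_2\lesssim\sqrt{\eta\tau}+\beta\tau .
\end{equation}
Let $y(\theta)=\Phi_\theta z(k)$ and $y_j=y(\gamma_k+\dots+\gamma_{j-1})$ for $k\le j\le k'$. The speed of $y$ is at most $\|W(z(k))\|\lesssim\Lambda_k$. By monotonicity,
$\frac{d}{d\theta}\|z(j)-y\|^2\le2\ip{W(z(j))}{z(j)-y}$ a.e.
Integrating over the $j$th step and replacing $y$ by $y_{j+1}$ on the right gives
\[
\|z(j)-y_{j+1}\|^2\le\|z(j)-y_j\|^2+2\gamma_j\ip{W(z(j))}{z(j)-y_{j+1}}+C\gamma_j^2\Lambda_j\Lambda_k .
\]
Add this to \eqref{eq:step} at time $j$ with $p=y_{j+1}$, which depends only on $z(k)$. The terms containing $W$ cancel. We have $\beta_j\lesssim\beta$ and $\gamma_j\lesssim\eta_j\lesssim\eta$, so by \eqref{eq:mom} the numbers $x_j=\|z(j)-y_j\|_2$ satisfy
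\[
x_k=0,\qquad x_{j+1}^2\le x_j^2+C\gamma_j(\beta x_j+\eta).
\]
Their maximum $x$ therefore obeys $x^2\le C\tau(\beta x+\eta)$, which gives \eqref{eq:track}.

\medskip\noindent\textbf{Step 3. Shrinking windows.} Let $B=16C_0^2$, and let $I\lesssim\log t$ be the integer with $B^I\le1/\beta<B^{I+1}$. Going backwards from $t_0=t$, choose $t_0>t_1>\dots>t_I\ge t/2$ such that
\[
\tau_j=\sum_{t_j\le k<t_{j-1}}\gamma_k\in[B^j,2B^j],\qquad j=1,\dots,I.
\]
This is possible because the steps are at most $1$, and the total length needed is at most $4/\beta\le4/\eps_t=o(t\gamma_t)$.

Define the comparison points
\[
p_I=z^*+[0,\Proj_{\mathcal L}\lambda(t_I)],\qquad p_{j-1}=\Phi_{\tau_j}z(t_j)\quad(j=1,\dots,I),
\]
and the scaled errors
\[
\Delta_j=B^{-j/2}\big(\|z(t_j)-p_j\|_2+2B^j\|\omega(p_j)\|_2\big)\quad(j=0,\dots,I).
\]
The point $p_I$ solves \eqref{eq:VI} and has primal part $a^*$. Hence $\Delta_I\lesssim B^{-I/2}\lesssim\sqrt\beta$ by \eqref{eq:mom}. Lemma~\ref{lem:flow}, applied pathwise to $z(t_j)$, $p_j$ and $\tau_j$, gives
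\begin{equation}\label{eq:link}
\|\omega(p_{j-1})\|_2\le C_0B^{-j/2}\Delta_j,\qquad\|(p_{j-1}-p_j)^{pr}\|_2\le C_0\Delta_j .
\end{equation}
Since $2C_0/\sqrt B=1/2$, the first of these bounds and \eqref{eq:track} yield
\[
\Delta_{j-1}\le\tfrac12\Delta_j+C\big(\sqrt\eta+\beta B^{j/2}\big).
\]
Summing over $j$, we obtain $\sum_{j=0}^I\Delta_j\lesssim\Delta_I+I\sqrt\eta+\beta B^{I/2}$. The second bound in \eqref{eq:link} then gives
\[
\|\mu(t)-a^*\|_2\le\Delta_0+C_0\sum_{j=1}^I\Delta_j\lesssim\sqrt{\beta_t}+\sqrt{\eta_t}\,\log t\lesssim\sqrt{\beta_t},
\]
where the last inequality uses $q>e$.
\end{proof}

\begin{remark}\label{rem:range}
Theorem~1 of \cite{TK} asserts the same bound under the hypothesis $h>g$, that is, $q>0$. Its proof uses $\sum_t\gamma_t(\rho_t+\eta_t)<\infty$, which forces $\min\{r,q\}>1-g>e$. Theorem~\ref{th:main} covers all such parameters, even without Appendix~\ref{app}. Section~\ref{sec:ex} refutes the printed statement for all admissible exponents with $e\ge g$. For $c=2$ this is exactly the complement of our condition. For $c=1$ we neither prove nor refute it in the range $g-2s\le e<g$.
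\end{remark}

\subsection{Optimized convergence rate}

Both parameter choices of \cite[Corollary 1]{TK} satisfy \eqref{eq:par} and $\min\{r,q\}>e$. We thus recover that corollary.

\begin{corollary}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $0<\delta<1/4$. Then
\[
\E\|\mu(t)-a^*\|^2=
\begin{cases}
O(t^{-1/4+\delta})&\text{if }c=1,\ (g,e,s,r)=(\frac34+\frac\delta2,\ \frac14-\delta,\ \frac14,\ \frac{1-\delta}4),\\[3pt]
O(t^{-1/2+\delta})&\text{if }c=2,\ (g,e,s,r)=(\frac12,\ \frac12-\delta,\ 1,\ 1-\frac\delta2).
\end{cases}
\]
\end{corollary}

\section{An Example of Non-convergence}\label{sec:ex}

Take two players with
\[
A^i=[-1,1],\qquad J^i(a)=\tfrac12(a^i)^2,\qquad\gb(a)=a^1+a^2+\tfrac32 .
\]
All assumptions hold, the constraint is strictly feasible, and $a^*=(-\frac34,-\frac34)$. In this game a large multiplier makes the estimates so noisy that the constraint is violated on average. The violation in turn keeps the multiplier large.

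\begin{proposition}
Let $c\in\{1,2\}$ and $G=S=R=1$, and let the exponents satisfy \eqref{eq:par}, $q>0$ and $e\ge g$. There are $E>0$ and $\lambda(1)\ge0$ such that $\E\|\mu(t)-a^*\|^2\ge5/8$ for all large $t$.
\end{proposition}

For instance, $(g,e,s,r)=(\frac13,\frac13,\frac19,\frac1{10})$ is allowed for both values of $c$. For these exponents \cite[Theorem 1]{TK} asserts the rate $O(t^{-1/10})$.

\begin{proof}
\textbf{Step 1. Effect of a large multiplier.} When $\xi(t)\in A$,
\[
\gamma_tm^i(t)=\gamma_t\lambda(t)\chi u^i+\zeta^i,\qquad\chi=u^1+u^2+(2-c)\,\gb(\hat\mu(t))/\sigma_t .
\]
Here $|\zeta^i|\le\eta_t|u^i|^c$, and $\eta_t\to0$. Given the past, $\chi$ is Gaussian with variance $2$. So the conditional probability of $|\chi u^i|<3/b$ tends to $0$ as $b\to\infty$, uniformly in the state. Also $u^1u^2<0$ with probability $\frac12$, and the conditional probability of $\xi(t)\notin A$ tends to $0$ uniformly.

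Hence there are $b\ge1$ and $T$, independent of $E$ and $\lambda(1)$, such that for $t\ge T$ the event
\[
\xi(t)\in A,\quad u^1u^2<0,\quad|\chi u^i|\ge3/b,\quad|\zeta^i|\le1\quad(i=1,2)
\]
has conditional probability at least $\frac25$. If $\gamma_t\lambda(t)\ge b$, then on this event the two steps $\gamma_tm^i(t)$ have opposite signs and size at least $2$. Thus $\mu(t+1)=\pm(1,-1)$, where $\gb=\frac32$. Since $\gb\ge-\frac12$ on $A$,
\begin{equation}\label{eq:trap}
\gamma_t\lambda(t)\ge b\quad\Longrightarrow\quad\E_t\,\gb(\mu(t+1))\ge\tfrac3{10}.
\end{equation}

\noindent\textbf{Step 2. The multiplier stays large.} Take $E=1/(10b)$. The martingale differences $\psi_t=\gb(\mu(t))-\E_{t-1}\gb(\mu(t))$ satisfy $|\psi_t|\le4$. Put
\[
Y_T=Y_{T+1}=0,\qquad Y_{t+1}=(1-\gamma_t\eps_t)Y_t+\gamma_t\psi_t\quad(t>T).
\]
Since $\gamma_t/\eps_t$ is nondecreasing, induction shows that the squared weights of the $\psi_k$ in $Y_t$ sum to at most $\gamma_t/\eps_t$. The Azuma--Hoeffding inequality gives
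\[
\Prob\big(Y_t<-1/(10\eps_t)\big)\le\exp\big(-1/(3200\gamma_t\eps_t)\big),
\]
which is summable. Also $\|a(t)-\mu(t)\|\le\sqrt2\rho_t+\sigma_t\|u\|$. So we can enlarge $T$, independently of $\lambda(1)$, until with probability at least $\frac12$
\begin{equation}\label{eq:good}
Y_t\ge-\frac1{10\eps_t}\quad\text{and}\quad\gb(a(t))\ge\gb(\mu(t))-\frac1{20}\qquad\text{for all }t\ge T.
\end{equation}
As $g+e<1$, we may also assume that $\eps_{t+1}^{-1}-\eps_t^{-1}\le\gamma_t/4$ for $t\ge T$.

We always have $\lambda(t+1)\ge\frac9{10}\lambda(t)-\frac12$. Therefore a large enough $\lambda(1)$ guarantees
\begin{equation}\label{eq:ind}
\lambda(t)\ge Y_t+1/(5\eps_t)
\end{equation}
for $t=T$ and $t=T+1$. On the event \eqref{eq:good}, inequality \eqref{eq:ind} implies $\gamma_t\lambda(t)\ge\gamma_t/(10\eps_t)\ge b$. Suppose that, on this event, \eqref{eq:ind} holds at $t-1$ and $t$. Then $\gb(a(t))\ge\psi_t+\frac14$ by \eqref{eq:trap}, and so
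\[
\lambda(t+1)\ge Y_{t+1}+\frac1{5\eps_t}+\frac{\gamma_t}{20}\ge Y_{t+1}+\frac1{5\eps_{t+1}} .
\]
By induction, $\Prob(\gamma_t\lambda(t)\ge b)\ge\frac12$ for all $t\ge T$. By Step~1, $\mu(t+1)=\pm(1,-1)$ with probability at least $\frac15$. Both points are at squared distance $25/8$ from $a^*$.
\end{proof}

\section{Conclusion}

We derived the convergence rate of \cite{TK} from a smoothing estimate for the primal-dual flow and a comparison on shrinking windows. In this argument the regularization serves only to keep the multipliers under control, and the example shows that it can fail to do so when it decays too quickly. The range $g-2s\le e<g$ for one-point feedback remains open. We have not examined the faster rate stated for interior equilibria in \cite[Theorem 2]{TK}.

\begin{thebibliography}{99}
\bibitem{BH} J.-B. Baillon and G. Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.}, 26:137--150, 1977.
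\bibitem{Br71} H. Brezis. Propri\'et\'es r\'egularisantes de certains semi-groupes non lin\'eaires. \emph{Israel J. Math.}, 9:513--534, 1971.
\bibitem{Br73} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{Hof} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
\bibitem{NS} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17:527--566, 2017.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
\bibitem{TCS} R. Tamizholi, S. Chandak, and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
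\bibitem{TK0} T. Tatarenko and M. Kamgarpour. Convergence rate of payoff-based generalized Nash equilibrium learning. arXiv:2411.08595, 2024.
\bibitem{TK} T. Tatarenko and M. Kamgarpour. Convergence rate of generalized Nash equilibrium learning in strongly monotone games with linear constraints. arXiv:2507.12112, 2025.
\bibitem{YNW} H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. In \emph{NeurIPS}, 2017.
\bibitem{ZLS} T. Zheng, J. Li, and A. M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.
\end{thebibliography}

\appendix
\section{Proof of $\|\Lambda_t\|_2\lesssim1$ when $r<e$}\label{app}

This case lies outside the summability condition used in \cite{TK}. We use a drift argument based on a Slater point, in the spirit of \cite{YNW}.

Let $\bar a\in\mathcal C$ be the center of a ball of radius $\kappa_0>0$ in $A$. Hoffman's bound \cite{Hof} says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied to $\mathcal L$, it gives $\kappa>0$ such that for all $\lambda\ge0$,
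\[
\min_{a\in A}\ip{\lambda}{\gb(a)}\le-|\ip{\lambda}{\gb(\bar a)}|-\kappa_0\|K^\top\lambda\|\le-\kappa\,\dist(\lambda,\mathcal L).
\]
The point $\pi_t=\Proj_A[-K^\top\lambda(t)]$ minimizes $\frac12\|a\|^2+\ip{\lambda(t)}{\gb(a)}$ over $A$. Hence $\ip{\lambda(t)}{\gb(\pi_t)}\le C-\kappa\Lambda_t$.

Put $\ell_t=\dist(\lambda(t),\mathcal L)$ and $V_t=\ell_t^2+\|\mu(t)-\pi_t\|^2$. By Lemma~\ref{lem:est}, $\lambda(t)$ and $\pi_t$ move by $O(\gamma_t)$ per step. Thus $|V_{t+1}-V_t|\lesssim\gamma_t(\Lambda_t+\|F(t)\|)$, and
\[
\E_t(V_{t+1}-V_t)^2\lesssim\gamma_t\eta_t\Lambda_t^2 .
\]
Let $\bar\lambda=\Proj_{\mathcal L}\lambda(t)$, so that $\ip{\lambda(t)-\bar\lambda}{\gb(\cdot)}=\ip{\lambda(t)}{\gb(\cdot)}$. Compare $\lambda(t+1)$ with $(1-\gamma_t\eps_t)\bar\lambda\in\mathcal L$, and $\mu(t+1)$ with $\pi_t$. Nonexpansiveness and Lemma~\ref{lem:est} give
\begin{align*}
\E_t\ell_{t+1}^2&\le\ell_t^2+2\gamma_t\ip{\lambda(t)}{\gb(\mu(t))}+C\gamma_t(1+\rho_t\Lambda_t),\\
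\E_t\|\mu(t+1)-\pi_{t+1}\|^2&\le\|\mu(t)-\pi_t\|^2-2\gamma_t\ip{\lambda(t)}{\gb(\mu(t))-\gb(\pi_t)}+C\gamma_t(1+\eta_t\Lambda_t^2).
\end{align*}
We add these bounds and use $\rho_t\to0$ and $\eta_t\Lambda_t\lesssim\eta_t/\eps_t\to0$. For large $t$ this yields
\[
\E_tV_{t+1}-V_t\le\gamma_t(C-\kappa\Lambda_t).
\]
Now $V_t\lesssim\Lambda_t^2\lesssim\Lambda_t/\eps_t$. So there are constants $\bar V,\kappa'>0$ such that the right side is at most $-\kappa'\gamma_t\eps_tV_t$ whenever $V_t\ge\bar V$.

Let $H_t=\max\{V_t-\bar V,0\}$. Then $H_{t+1}^2\le(H_t+V_{t+1}-V_t)^2$ and $\Lambda_t^2\lesssim1+H_t^2$. Therefore
\[
\E H_{t+1}^2\le(1-2\kappa'\gamma_t\eps_t)\,\E H_t^2+C\gamma_t\eta_t(1+\E H_t^2).
\]
Since $\eta_t=o(\eps_t)$, we get $\E H_{t+1}^2\le\max\{\E H_t^2,1\}$ for large $t$. Hence $\E\Lambda_t^2\lesssim1$. \qed

\end{document}
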